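# A Randomized Smoothing Procedure with Additive Subproblem Complexity for Stochastic Programming

Claude

*Autonomous unpublished manuscript*

Abstract— **Moreau smoothing solves a two-stage stochastic linear program with complete recourse and $N$ scenarios to accuracy $\epsilon$ using $O(N/\epsilon)$ scenario subproblems. We replace this product by a sum. Let $G$ be the mean Lipschitz constant of the recourse functions, and let $w$ bound the Gaussian width of a known compact convex set containing a solution. Our randomized procedure returns a certified $\epsilon$-optimal decision after solving $\tilde O(N+Gw/\epsilon)$ subproblems in expectation, arranged in $\tilde O((Gw/\epsilon)^{2/3})$ parallel iterations. For a bounded first-stage set with diameter $D$, $n$ variables and $p$ equality constraints, one can take $w=D\sqrt{2p\ln n}$. On a high-dimensional simplex with $N\ge\epsilon^{-1/2}$, both bounds are optimal up to logarithmic factors among always-correct methods that use bounded subproblem queries. The price is more work in the master, which solves polynomially many convex programs whose size is independent of $N$.**

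## I. Introduction

Two-stage stochastic programs [1] describe decisions that are made before some data are known and can be corrected afterwards at a cost. With finitely many scenarios and fixed linear recourse, the problem is

$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x)=c^Tx+\sum_{s=1}^N\pi_sQ_s(x),\tag{1}$$

where $\mathcal X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}$, $A\in\mathbb R^{p\times n}$, and

$$Q_s(x)=\min\{q_s^Ty\mid Wy=h_s-T_sx,\ y\ge0\}.$$

Every evaluation of a recourse function $Q_s$ is itself an optimization problem. The number of such subproblems is therefore a basic measure of cost. The L-shaped algorithm [2] and its regularized variant [3] solve $N$ of them per iteration.

Biel, Mai and Johansson [4] apply the smoothing technique [5] to (1). They replace each $Q_s$ by its Moreau envelope and run a fast gradient method. Their main result [4, Theorem 3.3] gives $O(\bar GR/\epsilon)$ iterations. Here $R$ is the initial distance to a solution and $\bar G$ is the root-mean-square Lipschitz constant of the recourse functions. Each iteration again visits every scenario.

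Two lines of work reduce this cost. The first samples scenarios. Stochastic approximation [6] removes the factor $N$ at the expense of a worse dependence on $\epsilon$. Accelerated variance reduction [7], combined with smoothing, lowers the factor to $\sqrt N$, which is optimal on Euclidean balls of very high dimension [8].

The second line improves the exponent of $\epsilon$. Recent methods exploit a feasible set that is much smaller than a Euclidean ball, such as an $\ell_1$ ball of radius $R_1$ [9]–[11]. After smoothing, they need about $\epsilon^{-2/3}$ full gradients. The same exponent is known for bilinear problems under a Frobenius norm bound [12].

At very high accuracy, cutting-plane methods are preferable to all of these. They use $\tilde O(Nn)$ subproblems [13], or $\tilde O(Nd)$ if each term depends on $d$ known coordinates [14].

In this work, we show that the accuracy term need not grow with $N$. Table I compares the resulting bound with the best ones known to us. Since $w\le R\sqrt n$ is always available, the factor $\sqrt N$ of variance reduction can be replaced by $\sqrt n$. For bounded first-stage sets with few equality constraints, the dependence on $n$ is only logarithmic.

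| Method | Scenario subproblems | Unit simplex, $\epsilon=1/N$ |
|---|---|---|
| Moreau smoothing [4] | $N\bar GR/\epsilon$ | $N^2$ |
| Stochastic approximation [6] | $(\bar GR/\epsilon)^2$ | $N^2$ |
| Smoothing with [10], [11] | $N(\bar GR_1/\epsilon)^{2/3}$ | $N^{5/3}$ |
| Variance reduction [7], [8] | $N+\sqrt N\,\bar GR/\epsilon$ | $N^{3/2}$ |
| Theorem 3.3 below | $N+Gw/\epsilon$ | $N$ |

TABLE I. Subproblem counts without constants and logarithmic factors. The last column assumes unit Lipschitz constants.

The procedure smooths the master problem as well as the subproblems, and it draws on several known ideas:

- One lower model is stored per scenario, as in incremental surrogate methods [15], and the gap is reduced in phases, as in accelerated level methods [16].
- The master is smoothed by a random linear perturbation [17]. The use of such perturbations for multiplicative stability comes from [18], and the passage from stability to sampling error comes from [19].
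- The mean master solution moves slowly, by the argument used for Steiner points [20]. Pairing a slowly moving center with acceleration follows [10], [11], and we do not claim the iteration exponent $2/3$ as new.

The new step is to enter each sampled cut in the master through the positive part of its difference from the stored cut. Sampling then costs a constant factor of the progress in a phase, instead of adding a statistical error.

## II. Preliminaries

As in [4], we assume that recourse is complete and that (1) has a finite optimal value $f^\star$. Each $Q_s$ is then convex and finite on $\mathbb R^n$. We take $\pi_s>0$ and fix positive numbers

$$G_s\ge\max\{\|T_s^T\lambda\|\mid W^T\lambda\le q_s\},\qquad G=\sum_s\pi_sG_s,$$

where $\|\cdot\|$ is the Euclidean norm. The function $Q_s$ is $G_s$-Lipschitz, and $G\le\bar G=(\sum_s\pi_sG_s^2)^{1/2}$.

We are also given a compact convex set $\mathcal C\subseteq\mathcal X$ that contains a minimizer, and positive bounds

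$$D\ge\operatorname{diam}\mathcal C,\qquad w\ge\mathbb E\max_{x\in\mathcal C}\gamma^Tx,$$

where $\gamma$ is a standard Gaussian vector. The expectation is the *Gaussian width* of $\mathcal C$. It is at least $\operatorname{diam}\mathcal C/\sqrt{2\pi}$, so we may assume that $D\le3w$.

**Proposition 2.1:** The following choices are valid.

(i) If $\mathcal C$ lies in a Euclidean ball of radius $R$, then $w=R\sqrt n$.

(ii) If $\mathcal C$ lies in an $\ell_1$ ball of radius $R_1$, then $w=R_1\sqrt{2\ln(2n)}$.

(iii) If $\mathcal C=\mathcal X$ is bounded and $n\ge2$, then $w=D\sqrt{2p\ln n}$.

*Proof:* The width is monotone and translation invariant. Part (i) follows from $\mathbb E\|\gamma\|\le\sqrt n$. The expected maximum of $V$ centered Gaussians with variances at most $v^2$ is at most $v\sqrt{2\ln V}$. An $\ell_1$ ball has $2n$ vertices, and $\mathcal X$ has at most $n^p$. ■

### A. Cuts from the Moreau Envelope

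A *cut* for scenario $s$ is an affine minorant of $Q_s$ whose slope has norm at most $G_s$. Convex combinations of cuts are cuts. An optimal dual solution of the second-stage problem at $x$ gives a cut that is tight at $x$. Further cuts come from the envelope

$$Q_{s\mu}(x)=\min_z\Big\{Q_s(z)+\frac1{2\mu}\|z-x\|^2\Big\}.$$

**Proposition 2.2 ([21]):** The function $Q_{s\mu}$ is convex and differentiable. Its gradient is $(1/\mu)$-Lipschitz and has norm at most $G_s$. Moreover, $0\le Q_s-Q_{s\mu}\le\mu G_s^2/2$.

In particular, every tangent of $Q_{s\mu}$ is a cut.

### B. Measures of Cost

A *subproblem* computes the value and gradient of one $Q_{s\mu}$ at one point, which is the quadratic program used in [4]. Solving one second-stage linear program also counts as a subproblem.

An *iteration* is one parallel round of subproblems, with at most one per scenario. The work of the master is counted separately in Section IV.

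## III. Smoothing procedure

### A. Smoothing the master problem

Fix $\bar x\in\mathcal C$ and $\beta>0$, and put $\sigma=\beta/w$. For a continuous convex function $F$ on $\mathcal C$, consider the perturbed master problem

$$\phi_F(\gamma)=\min_{x\in\mathcal C}\Big\{F(x)+\frac\beta{D^2}\|x-\bar x\|^2-\sigma\gamma^Tx\Big\}.\tag{2}$$

It has a unique minimizer $x_F(\gamma)$, and $\nabla\phi_F=-\sigma x_F$ by Danskin's theorem. Define

$$\Psi(F)=\mathbb E\,\phi_F(\gamma),\qquad z(F)=\mathbb E\,x_F(\gamma),\qquad\langle H\rangle_F=\mathbb E\,H(x_F(\gamma)).$$

All minima below are over $\mathcal C$, and $u_+=\max\{u,0\}$.

**Proposition 3.1:** Let $\zeta\ge3$ and $\delta=e^{-\zeta^2/2}$. Let $H\ge0$ be continuous and convex, and put $\eta=\Psi(F+H)-\Psi(F)$. Then:

(i) $|\Psi(F)-\min F|\le\beta$ and $\langle F\rangle_F\le\min F+2\beta$.

(ii) $\langle H\rangle_{F+H}\le\eta\le\langle H\rangle_F$.

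(iii) $\|z(F+H)-z(F)\|\le\min\{D\sqrt{\eta/\beta},\ 2\zeta w\eta/\beta+\delta D\}$.

(iv) If $H=u_+$, where $u$ is affine with slope $g$ and $\|g\|\le\sigma/(2\zeta)$, then

$$\langle H\rangle_F\le2\langle H\rangle_{F+H}+2\delta\|g\|D.$$

*Proof:* (i) Inserting a minimizer of $F$ in (2) gives $\Psi(F)\le\min F+\beta$. Also,

$$\min F\le F(x_F(\gamma))\le\phi_F(\gamma)+\sigma\max_{x\in\mathcal C}\gamma^Tx.$$

Taking expectations gives $\min F\le\langle F\rangle_F\le\Psi(F)+\beta$, and both claims follow.

(ii) Insert the minimizer of each of the two problems into the other.

(iii) Let $\psi=\phi_{F+H}-\phi_F$, so that $\mathbb E\psi=\eta$. Strong convexity and $H\ge0$ give

$$\psi\ge\frac\beta{D^2}\|x_{F+H}-x_F\|^2\ge0.$$

Jensen's inequality yields the first bound.

For the second bound, take a unit vector $v$ and put $\xi=v^T\gamma$. Let $\chi$ equal $1$ on $(-\infty,\zeta]$, equal $0$ on $[\zeta+1,\infty)$, and be linear in between. Then $\xi\chi(\xi)-\chi'(\xi)\le\zeta+1$ almost everywhere. Gaussian integration by parts gives

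$$\mathbb E[\chi(\xi)\,v^T\nabla\psi]=\mathbb E\big[\psi\,(\xi\chi(\xi)-\chi'(\xi))\big]\le2\zeta\eta.$$

Since $\|\nabla\psi\|\le\sigma D$ and $\mathbb P(\xi>\zeta)\le\delta$, we also have $\mathbb E[(1-\chi(\xi))v^T\nabla\psi]\le\sigma\delta D$. Add the two estimates, use $\mathbb E\nabla\psi=\sigma(z(F)-z(F+H))$, and maximize over $v$.

(iv) The claim is trivial for $g=0$. Otherwise, put $d=g/\sigma$ and $\varphi(\gamma)=H(x_F(\gamma))$. Note that $x_{F+u}(\gamma)=x_F(\gamma-d)$.

If $u$ is positive at this point, then the point also solves (2) for $F+H$, because $H\ge u$ with equality there. If not, then $\varphi(\gamma-d)=0$. In both cases $H(x_{F+H}(\gamma))\ge\varphi(\gamma-d)$. Consequently,

$$\langle H\rangle_{F+H}\ge\mathbb E\,\varphi(\gamma-d)=\mathbb E\big[\varphi(\gamma)\,e^{-d^T\gamma-\|d\|^2/2}\big].$$

Outside the event $\{d^T\gamma>\zeta\|d\|\}$, the exponential is at least $e^{-1/2-1/72}>0.59$. That event has probability at most $\delta<0.012$. Since $0\le\varphi\le\mathbb E\varphi+\|g\|D$, we obtain

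$$\langle H\rangle_{F+H}\ge0.59\big((1-\delta)\langle H\rangle_F-\delta\|g\|D\big),$$

which implies the claim. ■

### B. A hybrid phase

The procedure stores an incumbent $\bar x\in\mathcal C$ and one cut $a_s$ per scenario. These define

$$a(x)=c^Tx+\sum_s\pi_sa_s(x),\qquad\underline f=\min a,\qquad\Delta=f(\bar x)-\underline f.$$

Since $\underline f\le f^\star$, the gap $\Delta$ certifies the accuracy of $\bar x$.

To initialize, take tight cuts at any point of $\mathcal C$, let $\bar x$ minimize $a$, and evaluate $f(\bar x)$. This uses two iterations and gives $\Delta\le2GD$.

A phase that starts with $0<\Delta\le2GD$ uses the parameters

$$\beta=\frac\Delta{100},\qquad\tau=\frac{Gw}\beta,\qquad\zeta=2\sqrt{\ln\tau},\qquad M=16\zeta\tau,\qquad\mu_s=\frac\Delta{8GG_s},$$

$$K=\Big\lceil\min\Big\{M^{2/3},\frac{8GD}\beta\Big\}\Big\rceil,\qquad B=\Big\lceil\frac MK\Big\rceil,\qquad r=\Big\lceil\frac{12N\ln(10N)}{KB}\Big\rceil,$$

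$$\Lambda=\min\{2\zeta w,\ D\sqrt K\},\qquad\rho=\frac{100\Lambda}K.$$

The phase has $K$ sampling iterations. Each draws $B$ groups of $r$ scenarios, for a total of $S=KBr$ draws. The draws are independent, with probabilities

$$\nu_s=\frac12\Big(\frac{\pi_sG_s}G+\frac1N\Big).$$

Given a model $F_k$, let $z_k$ be the average of $x_{F_k}(\gamma)$ over $K^2$ fresh Gaussian vectors. Start from $F_0=a$ and $x_0=\bar x$. For $k=1,\dots,K$:

1. Set $y_k=(1-1/K)x_{k-1}+z_{k-1}/K$.

2. Draw the groups. For each distinct scenario drawn, compute the tangent $\ell_{s,k}$ of $Q_{s\mu_s}$ at $y_k$. For $j=1,\dots,B$, form
$$u_{k,j}=\frac1{2S}\sum_{s\text{ in group }j}\frac{\pi_s}{\nu_s}(\ell_{s,k}-a_s),$$
where repeated draws are counted with multiplicity.

3. Set $F_k=F_{k-1}+\sum_j(u_{k,j})_+$ and compute $z_k$.

4. If $\|z_k-z_{k-1}\|\le\rho$, set $x_k=(1-1/K)x_{k-1}+z_k/K$. Otherwise, reject the step and set $x_k=x_{k-1}$.

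At the end of the phase, evaluate $f(x_K)$, and replace $\bar x$ by $x_K$ if it is better.

Let $N_s$ be the number of draws of scenario $s$. If $N_s>2S\nu_s$ for some $s$, keep all the old cuts. Otherwise, use the minimax theorem to choose $\theta_{k,j}\in[0,1]$ with

$$\min\Big(a+\sum_{k,j}\theta_{k,j}u_{k,j}\Big)=\min F_K,$$

and set

$$a_s^+=a_s+\frac1{2S\nu_s}\sum_{\text{draws of }s}\theta_{k,j}(\ell_{s,k}-a_s),\tag{3}$$

where $(k,j)$ identifies the group of the draw. Because $N_s\le2S\nu_s$, this is a convex combination of cuts. The new lower bound is $\min F_K\ge\underline f$. Thus the certificate stays valid, and the gap never increases.

**Theorem 3.2:** Conditionally on the state at the start of a phase, the new gap satisfies $\mathbb E\Delta^+\le0.99\,\Delta$.

*Proof:* From $\Delta\le2GD\le6Gw$ we get $\tau>16$, $\zeta>3$, $M\ge768$ and $8GD/\beta\ge400$. It follows that

$$4\le K\le M/8\le\tau^2,\qquad B\ge2,\qquad\delta=\tau^{-2},\qquad\Lambda\ge2D.$$

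Since $\pi_sG_s/\nu_s\le2G$, the slope of each $u_{k,j}$ has norm at most $2G/(KB)\le\sigma/(8\zeta)$. Proposition 3.1(iv) therefore applies to its positive part.

Put $P=\min F_K-\underline f$ and $\eta_k=\Psi(F_k)-\Psi(F_{k-1})\ge0$. Proposition 3.1(i) gives

$$\sum_k\eta_k\le P+2\beta.\tag{4}$$

We show that the incumbent improves unless $P$ is large.

*Step 1: sampling error.* Let $\tilde f(x)=c^Tx+\sum_s\pi_sQ_{s\mu_s}(x)$, and let $\ell_k$ be its tangent at $y_k$. The procedure does not compute $\ell_k$.

Condition on everything before the draws of iteration $k$. The functions $H_j=(u_{k,j})_+$, $j=1,\dots,B$, are then independent and identically distributed. Let $H_0$ be one more independent copy, and set

$$F'=F_k+H_0,\qquad X=\mathbb E\langle H_0\rangle_{F_k}.$$

Proposition 3.1(iv) gives

$$X\le2\,\mathbb E\langle H_0\rangle_{F'}+\frac{4\delta GD}{KB}.$$

The model $F'$ is symmetric in $H_0,\dots,H_B$. Using this symmetry and then both inequalities of Proposition 3.1(ii),

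$$(B+1)\,\mathbb E\langle H_0\rangle_{F'}=\mathbb E\Big\langle\sum_{j=0}^BH_j\Big\rangle_{F'}\le\mathbb E[\Psi(F')-\Psi(F_{k-1})]\le\mathbb E\eta_k+X.$$

Since $B\ge2$, the last two displays imply

$$X\le\frac4B\,\mathbb E\eta_k+\frac{12\delta GD}{KB}.$$

For every fixed $x$, Jensen's inequality gives $\mathbb EH_0(x)\ge(\ell_k-a)_+(x)/(2KB)$. As $H_0$ is independent of $F_k$, we conclude that

$$\mathbb E\langle(\ell_k-a)_+\rangle_{F_k}\le8K\,\mathbb E\eta_k+24\delta GD\le8K\,\mathbb E\eta_k+5\beta.\tag{5}$$

The last step uses $24\delta GD\le72\beta/\tau$. Inequality (5) remains true when the conditioning is removed.

Now define

$$v_k=(\ell_k-a)_+(z_k)+a(z_k)-\underline f.$$

Then $v_k\ge0$ and $v_k\ge\ell_k(z_k)-\underline f$. The quantity $v_k$ is a convex function of the sample average $z_k$. Moreover, $\langle a\rangle_{F_k}\le\langle F_k\rangle_{F_k}\le\underline f+P+2\beta$. Together with (4) and (5), these facts give

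$$\frac1K\sum_k\mathbb Ev_k\le9\,\mathbb EP+23\beta.\tag{6}$$

*Step 2: rejected steps.* Sum each of the two bounds in Proposition 3.1(iii) over $k$. For the first, use the Cauchy–Schwarz inequality. For the second, use $K\delta\le1$. By (4),

$$\sum_k\|z(F_k)-z(F_{k-1})\|\le\Lambda\Big(\frac{P+2\beta}\beta+1\Big).$$

Each sample average satisfies $\mathbb E\|z_k-z(F_k)\|\le D/K$. Passing to the points $z_k$ thus adds at most $2D\le\Lambda$ to the expected sum. Every rejected step has length greater than $\rho=\Lambda\Delta/(\beta K)$, so the number $K_{\rm rej}$ of rejections satisfies

$$\frac\Delta K\,\mathbb EK_{\rm rej}\le\mathbb EP+4\beta.\tag{7}$$

*Step 3: the incumbent.* By Proposition 2.2, $0\le f-\tilde f\le\Delta/16$, and $\nabla\tilde f$ is Lipschitz with constant $L=8G^2/\Delta$. At an accepted step, $\|x_k-y_k\|\le\rho/K$. Hence $\tilde f(x_k)\le\ell_k(x_k)+L\rho^2/(2K^2)$. Since $\ell_k\le\tilde f$, this gives

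$$\tilde f(x_k)-\underline f\le\Big(1-\frac1K\Big)\big(\tilde f(x_{k-1})-\underline f\big)+\frac{v_k}K+\frac{L\rho^2}{2K^2}.$$

Unroll this inequality, using $\tilde f(x_0)-\underline f\le\Delta$ and $(1-1/K)^{K-K_{\rm rej}}\le1/e+K_{\rm rej}/K$. We get

$$f(x_K)-\underline f\le\frac\Delta{16}+\frac\Delta e+\frac{\Delta K_{\rm rej}}K+\frac1K\sum_kv_k+\frac{L\rho^2}{2K}.$$

Whichever term attains the minimum in the definition of $K$, we have $K^{3/2}\ge8G\Lambda/\beta$. The last term is therefore at most $\Delta/16$. By (6) and (7),

$$\mathbb Ef(x_K)-\underline f\le\Big(\frac1e+\frac18\Big)\Delta+10\,\mathbb EP+27\beta.\tag{8}$$

*Step 4: the lower bound.* By Chernoff's bound, the old cuts are kept with probability at most

$$\sum_se^{-S\nu_s/3}\le Ne^{-S/(6N)}\le\frac1{100N}.$$

Next, we have $\ell_{s,k}\le Q_s$, $a_s\le Q_s$ and $N_s/(2S\nu_s)\le N$. Thus

$$F_K(\bar x)\le a(\bar x)+N\big(f(\bar x)-a(\bar x)\big)\le\underline f+N\Delta,$$

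so that $P\le N\Delta$ always holds.

Let $g_{\rm low}$ be the increase of the lower bound, and let $g_{\rm up}$ be the decrease of the incumbent value. The two estimates above give $\mathbb EP\le\mathbb Eg_{\rm low}+\beta$. Inserting this in (8) yields

$$\mathbb Ef(x_K)-\underline f\le0.9\,\Delta+10\,\mathbb Eg_{\rm low}.$$

Hence $\mathbb Eg_{\rm up}+10\,\mathbb Eg_{\rm low}\ge\Delta/10$. Both gains are nonnegative, so $\mathbb E[g_{\rm up}+g_{\rm low}]\ge\Delta/100$. ■

### C. Complexity

The full procedure repeats phases until $\Delta\le\epsilon$. This leads to our main result.

**Theorem 3.3:** Under the assumptions of Section II, let $0<\epsilon\le GD/6$ and $\kappa=Gw/\epsilon$. The procedure stops almost surely. It returns $\bar x\in\mathcal X$ and $\underline f$ with

$$\underline f\le f^\star\le f(\bar x)\le\underline f+\epsilon.$$

The expected number of subproblems is

$$O\big(N\ln(2N)\ln\kappa+\kappa\sqrt{\ln\kappa}\big),\tag{9}$$

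and the expected number of iterations is

$$O\big(\min\{GD/\epsilon,\ \kappa^{2/3}(\ln\kappa)^{1/3}\}\big).\tag{10}$$

The implied constants are absolute.

**Remark 3.1:** An iteration of [4] is one pass over the scenarios. By (9), our procedure needs the equivalent of $\tilde O(1+Gw/(N\epsilon))$ passes. This is polylogarithmic whenever $\epsilon\ge Gw/N$.

If a bound $R$ on the initial distance is known, let $\mathcal C$ be the intersection of $\mathcal X$ with the corresponding ball. Then (10) is $O(GR/\epsilon)$, and each iteration solves at most $N$ subproblems. With this choice, neither expected count exceeds the bound of [4] by more than a constant factor.

*Proof:* The certificate was verified in Section III-B. Let $t=2^i\epsilon$ for an integer $i\ge0$, and consider the phases that start with $\Delta\in(t,2t]$.

By Theorem 3.2, each of them decreases the gap by at least $t/100$ in conditional expectation. Their total decrease is at most $2t$. Their expected number is therefore at most $200$. Since $\Delta\le6Gw$ and $\kappa\ge2$, only $O(\ln\kappa)$ values of $i$ occur. In particular, the procedure stops almost surely.

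In such a phase, $M=O(2^{-i}\kappa\sqrt{\ln\kappa})$. The number of subproblems is at most

$$S+N\le2M+12N\ln(10N)+N.$$

The number of iterations is

$$K+1=O\big(\min\{2^{-i}GD/\ep\,,\ M^{2/3}\}\big)\Big|_{\ep=\epsilon},$$

that is, of the order of the smaller of $2^{-i}GD/\epsilon$ and $M^{2/3}$. Summing over $i$ and adding the initialization proves (9) and (10). ■

## IV. Implementation

The workers solve the quadratic programs of [4], plus one linear program per scenario at the end of each phase. Between phases they keep one cut per scenario. The master needs only the aggregate $a$ and the affine functions $u_{k,j}$.

Each positive part in $F_k$ is represented by one auxiliary variable. For polyhedral $\mathcal C$, problem (2) is therefore a quadratic program. The weights in (3) are dual multipliers of the linear program $\min F_K$.

Every master problem has $O(\kappa\sqrt{\ln\kappa})$ auxiliary variables. A phase solves $O(K^3)=O(M^2)$ such problems, so their expected total is $O(\kappa^2\ln\kappa)$. Neither number depends on $N$, and the problems within an iteration can be solved in parallel.

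This is still much more work than the single projection per iteration in [4]. Theorem 3.3 reduces the number of recourse computations, and we make no claim about total running time. We have not run numerical experiments.

## V. Lower bounds

We now consider randomized methods that know $c$, $\mathcal X$, $\pi_s$ and $G_s$, but learn about $Q_s$ only through subproblems. They may choose any $\mu\ge0$ and any query point of norm at most $3$. For $\mu=0$, the answer is the value and the subgradient of least norm. Computation between queries is unrestricted. On the unit simplex, this model contains both our procedure and the FISTA scheme of [4].

The proof adapts the chain constructions of [8] and [22].

**Theorem 5.1:** Let $0<\epsilon\le1/6$, $N\ge2$ and $n=\lceil5000N\epsilon^{-6}\rceil$. Consider problems (1) with complete recourse on the unit simplex in $\mathbb R^n$, with $c=0$ and $G_s=1$. Any method as above that almost surely returns an $\epsilon$-optimal point has the following worst-case expected costs:

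(i) $\Omega(\epsilon^{-2/3})$ iterations;

(ii) $\Omega(N+1/\epsilon)$ subproblems, provided that $N\ge\epsilon^{-1/2}$.

**Remark 5.1:** Here one can take $w=\sqrt{2\ln n}$. For $N\ge\epsilon^{-1/2}$, Theorem 3.3 therefore attains both lower bounds simultaneously, up to powers of $\ln(N/\epsilon)$.

*Proof:* For an integer $1\le J\le1/\epsilon$, draw distinct coordinates $j_1,\dots,j_J$ uniformly at random. With $\vartheta=1/(2J^2)$, define the *links*

$$\varphi_1(x)=(1/J-x_{j_1})_+,\qquad\varphi_i(x)=(x_{j_{i-1}}-x_{j_i}-\vartheta)_+,\quad i\ge2.$$

Nonnegative combinations of links are recourse functions with $W=[I,\,-I]$. All links vanish at the feasible point with $x_{j_i}=1/J$ for every $i$. On the other hand, telescoping gives

$$x_{j_J}<\vartheta\quad\Longrightarrow\quad\sum_i\varphi_i(x)\ge\frac1{2J}.\tag{11}$$

In both constructions below, links in the same scenario use disjoint coordinates, so the subproblems separate over links.

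We compare the true run with a simulated run that proceeds in stages, starting at stage $0$. At stage $t$, the coordinates $j_1,\dots,j_t$ have been revealed. Queries are answered as if links $t+2,\dots,J$ were absent.

Call a point *quiet* if its unrevealed chain coordinates all have absolute value below $\vartheta/2$. The omitted links vanish near a quiet point, so the simulated answer there is correct.

A point of norm at most $3$ has at most $144J^4$ coordinates of absolute value $\vartheta/2$ or more. Given the simulated history, each unrevealed chain coordinate is uniform over the remaining indices. Hence up to $2NJ$ queries and outputs are all quiet, except with probability at most $288NJ^6/(n-J)\le1/16$.

(i) Take $J=\lfloor(6\epsilon)^{-2/3}\rfloor$. The first scenario has probability $1/2$ and carries the sum of the odd links. Every other scenario carries the sum of the even links. Divide these sums by $\sqrt{2J}$, so that $G_s=1$ is valid.

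Advance the stage after each iteration. By (11), a quiet output after fewer than $J$ iterations has error at least $1/(4\sqrt2J^{3/2})>\epsilon$. The method must therefore use at least $J$ iterations with probability at least $15/16$.

(ii) Let $\pi_s=1/N$. First suppose that $N\le1/(3\epsilon)$, and take $J=\lfloor1/(3N\epsilon)\rfloor$. Then $1\le J\le N/2$. Assign the functions $\varphi_i/\sqrt2$ to distinct, uniformly random scenarios, and set the other recourse functions to zero. Advance from stage $t$ when the scenario holding link $t+1$ is queried.

At the start of a stage, that scenario is uniform among at least $N/2$ candidates. The stage thus ends within $N/64$ queries with probability at most $1/32$. Finishing all stages within $NJ/128$ queries requires at least $J/2$ such short stages. By Markov's inequality, this has probability at most $1/16$.

By (11), a quiet output before stage $J$ has error at least $1/(2\sqrt2NJ)>\epsilon$. With probability at least $7/8$, the method therefore makes more than $NJ/128\ge1/(768\epsilon)$ queries. This is $\Omega(N+1/\epsilon)$.

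Finally, suppose that $N>1/(3\epsilon)$, and let every $Q_s$ be zero. Assume that the method stops, with positive probability, after visiting fewer than $N/2$ scenarios. Then there are a fixed set $U$ of at least $N/2$ scenarios and a fixed $j\in\{1,2\}$ such that, with positive probability, $U$ is unvisited and the output has $x_j\le1/2$.

Replace $Q_s$ by $(1-x_j)_+$ for all $s\in U$. Those runs are unchanged, but their outputs now have error at least $1/4$, a contradiction. At least $N/2=\Omega(N+1/\epsilon)$ subproblems are therefore needed. ■

## VI. Concluding remarks

We have shown that the number of scenarios and the inverse accuracy can enter the subproblem complexity of two-stage linear programs additively, up to logarithmic factors. The geometric constant in the bound is the Gaussian width of the search set. The procedure uses the Moreau subproblems of [4] and always certifies its output. On high-dimensional simplices with $N\ge\epsilon^{-1/2}$, its subproblem and iteration counts are nearly optimal in the model of Section V.

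Two questions remain. We have not shown that the subproblem count is optimal for fewer scenarios. It would also be useful to replace the Gaussian average by a single master solve while preserving the stability property in Proposition 3.1(iv).
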